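# Adapting to Task-Similarity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the task-similarity theorem of Khodak, Balcan and Talwalkar, which bounds the average regret of mirror descent when its initialization and learning rate are learned across tasks. One integration by parts shows that their exponentially weighted learning rate is, on each task, almost as good as a running root-mean-square. Both meta-updates can then be analyzed as running averages. The proof needs no exp-concavity, no regret bound for exponential weights, and no strongly convex coupling. It applies to the same algorithm, with the same rates and leading constant.

## 1 Introduction

In *gradient-based meta-learning* [2], experience from earlier tasks determines where a descent method starts on the next task and how large its steps are. Khodak, Balcan and Talwalkar [1], henceforth KBT, study this process by applying online learning to upper bounds on the within-task regret. Their central guarantee [1, Theorem 3.2] concerns $T$ tasks of $m$ rounds whose optima deviate on average by $V$ from a common point. Without knowing $V$, their algorithm has task-averaged regret

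$$\tilde{\mathcal O}\left(\min\left\{\frac{1+1/V}{\sqrt T},\frac1{\sqrt[4]T}\right\}+V\right)\sqrt m. \tag{1}$$

Their reduction to two online problems [1, Theorem 3.1] is brief. The work lies in solving those problems. For the initialization, they prove a stability lemma and a coupling theorem that transfers it from an auxiliary strongly convex sequence. For the learning rate, they compute an exp-concavity constant by a two-variable minimization and then invoke the regret theorem for exponentially weighted online optimization (EWOO) [3]. We replace both arguments:

- **Learning the Learning Rate:** EWOO plays the mean of a density whose mode is the action of Follow-the-Leader (FTL). Lemma 3.1 compares the losses of the mean and the mode on a single task. This is the main new step, and it holds at every temperature.
- **Learning the Initialization:** A running mean moves by $\mathcal O(1/t)$ at time $t$. Using this directly removes the stability lemma and the coupling theorem.
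- **Faster Rates from the Same Proof:** The temperature no longer has to match an exp-concavity constant. After retuning, the minimum in (1) can be replaced by $1/\sqrt T$, even for a closed-form learning rate.

### 1.1 Related Work

**Analyses of the Same Method:** The later treatments that we know of retain the tools of KBT. Balcan et al. [4] import their bounds for the learning rate, and Osadchiy et al. [5] apply their coupling argument. Khodak et al. [6] bound the regret of the running mean using the Hessian of the regularizer, and tune the step-size through exp-concavity and EWOO. Denevi et al. [7] and Meunier and Alquier [8] obtain related guarantees for different algorithms.

**Techniques:** Like KBT, we use the be-the-leader inequality [9] and the fact that the mean minimizes a sum of Bregman divergences [10]. Both are reproved below. Regret bounds for running means appear already in Azoury and Warmuth [11], and telescoping the logarithm of a cumulative sum is standard [3, 11]. The EWOO density here is a truncated generalized inverse Gaussian, and integration by parts against that family is a known Stein identity [12]. What we add is a test function that turns this identity into a comparison of losses.

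## 2 Average Regret-Upper-Bounds

Let $\Theta\subset\mathbb R^d$ be convex and let $R:\Theta\to\mathbb R$ be 1-strongly-convex w.r.t. a norm $\|\cdot\|$. Its **Bregman divergence** satisfies

$$\mathcal B_R(\theta\|\phi)=R(\theta)-R(\phi)-\langle\nabla R(\phi),\theta-\phi\rangle\ge\tfrac12\|\theta-\phi\|^2.$$

Task $t\in[T]$ consists of $m_t$ convex losses with mean squared Lipschitz constant $G_t^2$. A minimizer $\theta_t^*\in\Theta$ of their sum is available once the task ends. We write $\sigma_t=G_t\sqrt{m_t}$ and $x_{1:t}=\sum_{s\le t}x_s$.

On task $t$ the learner runs lazy online mirror descent (OMD) or Follow-the-Regularized-Leader (FTRL) from $\phi_t\in\Theta$ with learning rate $\eta_t=v_t/\sigma_t$. By the textbook bound [13], proved in Appendix A, its regret is

$$\mathbf R_t\le\mathbf U_t=\sigma_t\left(\frac{b_t}{v_t}+v_t\right)\qquad\text{for}\qquad b_t=\mathcal B_R(\theta_t^*\|\phi_t). \tag{2}$$

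So the **task-averaged regret** $\bar{\mathbf R}_T=\mathbf R_{1:T}/T$ is at most the **average regret-upper-bound** $\bar{\mathbf U}_T=\mathbf U_{1:T}/T$. To bound the latter we use two elementary facts:

1. **Be-the-leader:** If $x_{t+1}$ minimizes $g_{1:t}$ for each $t$, then
$$\sum_{t=1}^Tg_t(x_{t+1})\le\min_xg_{1:T}(x). \tag{3}$$
This follows by summing $g_t(x_{t+1})\le\min g_{1:t}-\min g_{1:t-1}$.

2. **Square roots:** For $V,x\ge0$, reading $x/0$ as $\infty$, squaring shows that
$$2\sqrt{V^2+x}\le2V+\min\{x/V,\,2\sqrt x\}. \tag{4}$$

## 3 Adapting to Similar Tasks

The two theorems in this section are numbered as in [1]. The first is the general reduction. We include it for completeness and do not use it afterwards. Its proof is that of KBT, with a comparator that avoids a case distinction.

**Theorem 3.1.** *Fix $\Psi=\{\psi_t\}_t\subset\Theta$ and let $V_\Psi^2=\frac1{\sigma_{1:T}}\sum_t\sigma_t\mathcal B_R(\theta_t^*\|\psi_t)$. Suppose that:*

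- *the $\phi_t$ have regret at most $\mathbf U_T^{\rm init}(\Psi)\ge0$ against $\Psi$ on the losses $\sigma_t\mathcal B_R(\theta_t^*\|\cdot)$;*
- *the $v_t$ have regret at most $\mathbf U_T^{\rm sim}(v)$ against each $v>0$ on the losses $\sigma_t(b_t/v+v)$, where $\mathbf U_T^{\rm sim}$ is non-increasing.*

*Then*

$$T\bar{\mathbf R}_T\le T\bar{\mathbf U}_T\le\mathbf U_T^{\rm sim}(V_\Psi)+\min\left\{\frac{\mathbf U_T^{\rm init}(\Psi)}{V_\Psi},2\sqrt{\mathbf U_T^{\rm init}(\Psi)\sigma_{1:T}}\right\}+2V_\Psi\sigma_{1:T}.$$

*Proof.* Take $v^2=V_\Psi^2+\mathbf U_T^{\rm init}(\Psi)/\sigma_{1:T}$. The first assumption says $\sum_t\sigma_tb_t\le v^2\sigma_{1:T}$, so the second gives $T\bar{\mathbf U}_T\le\mathbf U_T^{\rm sim}(V_\Psi)+2v\sigma_{1:T}$, with values at zero read as limits. Apply (4). ∎

**The Algorithm:** As in KBT's Theorem 3.2, we now let $G_t=G$ and $m_t=m$ for all $t$, put $\sigma=G\sqrt m$, and assume $\mathcal B_R\le D^2$ on $\Theta$ for some $D>0$. The task-similarity is given by

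$$V^2=\min_{\phi\in\Theta}\frac1T\sum_{t=1}^T\mathcal B_R(\theta_t^*\|\phi).$$

For $\varepsilon>0$ define

$$a_t=b_t+\varepsilon^2,\qquad f_t(v)=\frac{a_t}v+v,\qquad M=\sqrt{D^2+\varepsilon^2}.$$

Starting from any $\phi_1\in\Theta$, the meta-learner uses the running mean and **$\varepsilon$-EWOO**:

$$\phi_{t+1}=\frac{\theta_{1:t}^*}t,\qquad\qquad v_t=\frac{\int_c^Mv\exp(-\kappa f_{1:t-1}(v))\,dv}{\int_c^M\exp(-\kappa f_{1:t-1}(v))\,dv}. \tag{5}$$

KBT choose

$$\varepsilon=\frac1{\sqrt[4]T},\qquad\qquad\kappa=\frac2D\min\left\{\frac{\varepsilon^2}{D^2},1\right\}, \tag{6}$$

where $\kappa$ is $\gamma G\sqrt m$ in their notation. The rule they analyze [1, Corollary C.2] has $c=\varepsilon$. We allow any $c\in[0,\varepsilon]$.

**Theorem 3.2.** *Let $L$ bound the Lipschitz constants of the functions $\mathcal B_R(\theta_t^*\|\cdot)$ on $\Theta$. For all $\varepsilon,\kappa>0$, the updates (5) achieve*

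$$\bar{\mathbf R}_T\le\bar{\mathbf U}_T\le\left(2\sqrt{V^2+\varepsilon^2+\frac{\sqrt2LD(1+\log T)}T}+\frac\Delta T\right)G\sqrt m \tag{7}$$

*for $\Delta=3M+\frac{M^2}{2\varepsilon}\log\frac{TM^2}{\varepsilon^2}+\frac2\kappa(1+\log T)$. In particular, the parameters (6) give*

$$\bar{\mathbf R}_T\le\bar{\mathbf U}_T\le\left(2V+\tilde{\mathcal O}\left(\min\left\{\frac{1+1/V}{\sqrt T},\frac1{\sqrt[4]T}\right\}\right)\right)G\sqrt m,$$

*where the hidden constant depends only on $D$ and $L$.*

The functions $\mathcal B_R(\theta_t^*\|\cdot)$ need not be convex. The constant $L$ also enters KBT's bound: it is suppressed in their main text and appears in their detailed statement [1, Proposition B.1 and Corollary C.3]. Appendix B shows that (1) remains true when no such $L$ exists.

**Comparing the Mean with the Mode:** The following lemma is all that we need to know about EWOO.

**Lemma 3.1.** *Let $r,\lambda>0$ and $0\le c<M$, and let $\mu$ be the mean of the density $p(v)\propto\exp(-\lambda(r^2/v+v))$ on $[c,M]$. If $f(v)=a/v+v$ with $c^2\le a\le M^2$, then*

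$$f(\mu)\le f(r)+2/\lambda.$$

*Proof.* We have $-p'=\lambda(1-r^2/v^2)p$, and if $c=0$ then $p$ extends smoothly by $p(0)=0$. Integrate by parts against $v^2-a$, which is nonpositive at $c$ and nonnegative at $M$:

$$\lambda\,\mathbb E_p\left[(v^2-a)\left(1-\frac{r^2}{v^2}\right)\right]=2\mu-\Big[(v^2-a)p(v)\Big]_c^M\le2\mu.$$

The function under the expectation equals $v^2+ar^2/v^2-a-r^2$, so it is convex. It also equals $f'(v)(v^2-r^2)$. Jensen's inequality therefore gives $f'(\mu)(\mu^2-r^2)\le2\mu/\lambda$. By convexity of $f$,

$$f(\mu)-f(r)\le f'(\mu)(\mu-r)\le\frac{2\mu}{\lambda(\mu+r)}\le\frac2\lambda.\qquad∎$$

*Proof of Theorem 3.2.* We apply (3) once to each meta-update.

*The initialization.* The map $\theta\mapsto\mathcal B_R(\theta\|\phi)-\mathcal B_R(\theta\|\phi_{t+1})$ is affine. Its average over $\theta_1^*,\dots,\theta_t^*$ is thus its value at $\phi_{t+1}$, which is $\mathcal B_R(\phi_{t+1}\|\phi)\ge0$. Hence $\phi_{t+1}$ minimizes $\sum_{s\le t}\mathcal B_R(\theta_s^*\|\cdot)$. Since $\|\phi_{t+1}-\phi_t\|=\|\theta_t^*-\phi_t\|/t\le\sqrt2D/t$, inequality (3) yields

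$$b_{1:T}\le\sum_{t=1}^T\left(\mathcal B_R(\theta_t^*\|\phi_{t+1})+\frac{\sqrt2LD}t\right)\le TV^2+\sqrt2LD(1+\log T). \tag{8}$$

*The learning rate.* Let $r_{t+1}=\sqrt{a_{1:t}/t}\ge\varepsilon$. Then $f_{1:t}(v)=t(r_{t+1}^2/v+v)$ is minimized at $r_{t+1}$, with value $2tr_{t+1}$. For $t\ge2$, Lemma 3.1 with $r=r_t$ and $\lambda=\kappa(t-1)$ gives

$$f_t(v_t)-f_t(r_t)\le\frac2{\kappa(t-1)}. \tag{9}$$

Using $r_t/r_{t+1}\ge\sqrt{a_{1:t-1}/a_{1:t}}$ and $1-x\le\log\frac1x$, we also have

$$f_t(r_t)-f_t(r_{t+1})=r_t-r_{t+1}+\frac{a_t}{r_t}\left(1-\frac{r_t}{r_{t+1}}\right)\le r_t-r_{t+1}+\frac{M^2}{2\varepsilon}\log\frac{a_{1:t}}{a_{1:t-1}}. \tag{10}$$

On the first task $v_1\in[M/2,M]$, so $f_1(v_1)-f_1(r_2)\le3M-r_2$. Add to this (9) and (10) for $t=2,\dots,T$. The right side of (10) telescopes and $a_{1:T}/a_1\le TM^2/\varepsilon^2$, so by (3)

$$\frac{T\bar{\mathbf U}_T}\sigma\le\sum_{t=1}^Tf_t(v_t)\le\sum_{t=1}^Tf_t(r_{t+1})+\Delta\le2T\sqrt{\varepsilon^2+\frac{b_{1:T}}T}+\Delta.$$

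Substituting (8) proves (7). Under (6) the radicand in (7) is $V^2+\mathcal O(1/\sqrt T)$ and $\Delta=\tilde{\mathcal O}(\sqrt T)$, so the last claim follows from (4). ∎

**Faster Rates:** An analysis through exp-concavity ties $\kappa$ to $\varepsilon^2$, and this causes the $T^{-1/4}$ in (1). In (7) the two parameters are independent.

**Corollary 3.1.** *In the setting of Theorem 3.2 let $\varepsilon=1/\sqrt T$. Choose $v_t$ either by (5) with any $\kappa\ge1/\sqrt T$, or by the closed form $v_1=M$, $v_{t+1}=\sqrt{\varepsilon^2+b_{1:t}/t}$. Then, uniformly in $V$,*

$$\bar{\mathbf R}_T\le\bar{\mathbf U}_T\le\left(2V+\mathcal O\left(\frac{1+\log T}{\sqrt T}\right)\right)G\sqrt m.$$

*Proof.* Substitute into (7) and use (4). The closed form has $v_t=r_t$ for $t\ge2$, so the left side of (9) vanishes and (7) holds without the last term of $\Delta$. ∎

The closed form is KBT's $\varepsilon$-FTL, for which their analysis gives a rate of $\tilde{\mathcal O}(T^{-1/5})$ uniformly in $V$ [1, Corollary C.1].

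## 4 Conclusion

The task-similarity theorem follows from one integration by parts and two uses of be-the-leader. The argument also shows that the running root-mean-square accounts for the guarantee on the learning rate, with the exponential weights adding only the error (9). We have not revisited KBT's results on dynamic environments, matrix learning rates, or transfer risk.

## A Background: The Within-Task Bound

We recall the standard proof of (2), dropping the task index. Let the loss $\ell_i$ have Lipschitz constant $G_i$, and let $\nabla_i$ be its subgradient at the iterate $\theta_i$, with $\|\nabla_i\|_*\le G_i$. Put $g_i=\ell_i$ for FTRL and $g_i=\langle\nabla_i,\cdot\rangle$ for OMD.

By definition, $\theta_i$ minimizes the $\frac1\eta$-strongly-convex function $H_i=\frac1\eta\mathcal B_R(\cdot\|\phi)+g_{1:i-1}$ over $\Theta$. So for every $\theta\in\Theta$,

$$H_{i+1}(\theta)-H_i(\theta_i)\ge\frac{\|\theta-\theta_i\|^2}{2\eta}+g_i(\theta_i)-G_i\|\theta-\theta_i\|\ge g_i(\theta_i)-\frac{\eta G_i^2}2.$$

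Take $\theta=\theta_{i+1}$ for $i<m$ and $\theta=\theta^*$ for $i=m$, and sum. Since $H_1\ge0$ and the losses are convex,

$$\sum_{i=1}^m\big(\ell_i(\theta_i)-\ell_i(\theta^*)\big)\le\sum_{i=1}^m\big(g_i(\theta_i)-g_i(\theta^*)\big)\le\frac{\mathcal B_R(\theta^*\|\phi)}\eta+\frac{\eta G^2m}2.$$

Setting $\eta=v/(G\sqrt m)$ gives (2).

## B Adapting without a Lipschitz Bound

The main-text statement of [1, Theorem 3.2] mentions only boundedness of $\mathcal B_R$, although its proof uses $L$. Here we go beyond that proof and obtain (1) from boundedness alone, with a constant depending on $d$. The argument is a relative of the determinant potentials in [3, 11] and of bounds on sums of online sensitivities [14].

**Proposition B.1.** *If $\mathcal B_R\le D^2$ on $\Theta$, then the running mean satisfies*

$$b_{1:T}\le(d+2)(TV^2+D^2)\log_2(T+1).$$

*Proof.* Let $g_t=\mathcal B_R(\theta_t^*\|\cdot)$ and $N=TV^2+D^2$. Each $g_t$ is a linear combination of $1$, the $d$ coordinates of $\nabla R(\phi)$, and $\langle\nabla R(\phi),\phi\rangle-R(\phi)$. So $1,g_1,\dots,g_T$ span a space $\mathcal F$ of bounded functions with dimension at most $d+2$. The sets

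$$K_t=\{h\in\mathcal F:|h|\le D^2+g_{1:t}\text{ on }\Theta\}$$

are increasing convex bodies in $\mathcal F$, and $K_T\subset(T+1)K_0$.

Suppose $b_t>0$. Since $\phi_t$ minimizes $g_{1:t-1}\le g_{1:T}$, every $h\in K_{t-1}$ has $|h(\phi_t)|\le N$. As $g_t(\phi_t)=b_t$, each chord of $K_{t-1}$ parallel to $g_t$ has length at most $2N/b_t$ in units of $g_t$. In $K_t\supset K_{t-1}+[-g_t,g_t]$ that chord is longer by at least 2. By Fubini's theorem and $b_t\le N$,

$$\operatorname{vol}K_t\ge(1+b_t/N)\operatorname{vol}K_{t-1}\ge2^{b_t/N}\operatorname{vol}K_{t-1}.$$

This also holds when $b_t=0$. Multiplying over $t$ gives $2^{b_{1:T}/N}\le(T+1)^{d+2}$. ∎

Use this in place of (8), which is the only step involving $L$. Under (6) we get $\bar{\mathbf U}_T=\tilde{\mathcal O}(V+T^{-1/4})\sqrt m$. This implies (1), because $T^{-1/4}\le V+1/(V\sqrt T)$.

**Remark B.1.** Without $L$, the dependence on $d$ is unavoidable. For $d\ge2$ let $\Theta$ be the convex hull of the points $-e_i/\sqrt d$, and let $R(x)=\sqrt d\max_ix_i+\frac12\|x\|_2^2$. Take the subgradient $\sqrt d\,e_{i(\phi)}+\phi$, where $i(\phi)$ is the first index of a largest coordinate of $\phi$. Then $\mathcal B_R\le2$. If $\theta_t^*=-e_{i(\phi_t)}/\sqrt d$ for all $t$, then $b_t\ge1$ and so $\bar{\mathbf U}_T\ge2\sigma$ for every $T$. Yet choosing $\phi$ so that $i(\phi)$ is a least-used index shows $V^2\le2/d$.

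## C Variants of the Meta-Update

KBT write the rule (5) in two other forms. Lemma 3.1 handles both.

**Unequal Tasks:** Corollary C.3 of [1] lets $\sigma_t$ vary. Put $w_t=\sigma_t/\sigma_{\max}$, $W_t=w_{1:t}$, and $A_t=\sum_{s\le t}w_sa_s$. In (5), take $c=\varepsilon$, replace $f_s$ by $w_sf_s$, and use the $w$-weighted mean for $\phi_{t+1}$. Define $V^2$ by the $w$-weighted average. The proof of (8) then gives

$$\sum_{t=1}^T\sigma_tb_t\le V^2\sigma_{1:T}+\sqrt2LD\sum_{t=1}^T\frac{\sigma_t^2}{\sigma_{1:t}}.$$

The leader is now $r_{t+1}=\sqrt{A_t/W_t}\in[\varepsilon,M]$. The tasks with $W_{t-1}<1$ have total weight at most 2, and on each of them $f_t(v_t)\le2M^2/\varepsilon$. On the other tasks $w_t/W_{t-1}\le\log_2(W_t/W_{t-1})$ and $r_{t+1}/r_t\ge\sqrt{W_{t-1}/W_t}$. Lemma 3.1 with $\lambda=\kappa W_{t-1}$ and the calculation (10) thus give

$$w_t\big(f_t(v_t)-f_t(r_{t+1})\big)\le\frac2\kappa\log_2\frac{W_t}{W_{t-1}}+\frac M2\log\frac{W_t}{W_{t-1}}+\frac{M^2}{2\varepsilon}\log\frac{A_t}{A_{t-1}}.$$

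These terms telescope, with $W$ staying in $[1,T]$ and $A$ in $[\varepsilon^2,TM^2]$. By (3),

$$T\bar{\mathbf U}_T\le2\sigma_{1:T}\sqrt{V^2+\varepsilon^2+\frac{\sqrt2LD}{\sigma_{1:T}}\sum_{t=1}^T\frac{\sigma_t^2}{\sigma_{1:t}}}+\sigma_{\max}\left(\frac{M^2}\varepsilon\left(4+\log\frac{TM^2}{\varepsilon^2}\right)+\frac2\kappa\log_2T\right),$$

which is the weighted form of (7).

**An Unscaled Offset:** Equation 4 in the main text of [1] differs from the rule analyzed in its supplement. It integrates from 0 and omits the factor $\sigma$ on the offset. Read literally, it is (5) and (6) with $c=0$ and $a_t=b_t+\varepsilon^2/\sigma$.

For $t\ge2$ let $\lambda=\kappa(t-1)\le2\sqrt T/D^3$ and $h=\min\{M,1/\lambda\}$. The EWOO density satisfies $p(v+h/2)\ge p(v)/2$ on $(0,h/2]$, so at least a third of its mass lies above $h/2$. Hence

$$v_t\ge\frac h6\ge\delta\qquad\text{for}\qquad\delta=\frac{\min\{D,D^3\}}{12\sqrt T}.$$

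The leader over $[\delta,\infty)$ is $\rho_t=\max\{r_t,\delta\}$, and $v_t-\rho_t=s(v_t-r_t)$ for some $s\in[0,1]$. The last display in the proof of Lemma 3.1, with $a=b_t$, therefore gives $b_t/v_t+v_t\le f_t(\rho_t)+2/\lambda$.

Since $\rho_t/\rho_{t+1}\ge\min\{1,r_t/r_{t+1}\}$, inequality (10) holds for $\rho_t$ with $(D^2+\varepsilon^2/\sigma)/\delta$ in place of $M^2/\varepsilon$. The first task still has $b_1/v_1+v_1\le3M$, and restricting the comparator in (3) to $[\delta,\infty)$ costs at most $\delta T$. Summing as before gives (7) with $\varepsilon^2/\sigma$ in the radicand and $\Delta=\tilde{\mathcal O}(\sqrt T)$, where now a logarithm of $m$ and a constant depending on $G$ are also hidden. As $\varepsilon^2/\sigma\le1/(G\sqrt T)$, the bound (1) holds under this reading too.
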